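\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Sharp finite-sample guarantees for operator splitting methods with data-driven resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods handle nonsmooth terms through resolvents. When such a term is an expectation, its resolvent must be built from data, and analyses that need a cocoercive oracle no longer apply. We determine how far the true fixed-point residual can then drift from the empirical one. Consider $N$ independent samples of monotone, possibly set-valued oracles with bounded noise. After $K$ iterations of Douglas--Rachford (DR) splitting, or of Davis--Yin splitting with a cocoercive forward oracle, the two residuals differ by $\mathcal{O}(\sqrt{K/N})$ at fixed confidence, in any dimension. For all $100\le K\le N$, this rate is attained by a high-dimensional convex Lipschitz problem on a ball. In dimension $n\ge2$, the worst-case rate is $\sqrt{\min\{K,n\}/N}$ up to a factor $\sqrt{\log K}$. No other solver avoids the loss: for $\tau\lesssim N^{-1/2}$, there is a normalized convex problem on which every point with empirical residual at most $\tau$ has true residual $\Omega(\min\{1,(\tau N)^{-1/2}\})$, and anchored DR splitting matches this bound. The same construction shows that, in high dimension, the $1/(\lambda N)$ excess risk bound for $\lambda$-strongly convex empirical risk minimization is tight on the unit ball for $N^{-1}\lesssim\lambda\lesssim N^{-1/2}$. This answers a question of Burla and Livni.
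\end{abstract}

\section{Introduction}
Convex programs, saddle-point problems and monotone games can all be posed as the search for a zero of a sum of monotone operators~\cite{BC}. Splitting methods solve such inclusions by visiting one operator at a time. Regular operators can be evaluated directly, whereas nonsmooth or set-valued ones are accessed through their resolvents. The Douglas--Rachford (DR) method~\cite{LM} uses two resolvents, and the Davis--Yin (DY) method~\cite{DY} adds a forward step.

In decision-making under uncertainty, some of these operators are expectations under an unknown distribution. A common remedy is to replace them by their sample average approximation (SAA)~\cite{SDR}. The algorithm then reports an empirical residual, while the quality of its output is measured by the true one. Since all iterations reuse the same samples, the gap between the two, called the statistical excess, can grow as the algorithm runs.

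Algorithmic stability~\cite{BE,SSSS,HRS,FO} controls this effect for loss values. It was applied to forward-backward splitting in~\cite{FF}. Martin, Fabiani and Belgioioso~\cite{MFB} observed that the resulting certificates need not vanish with the sample size. For $K$ iterations of DY splitting on $N$ samples, they proved a statistical excess of order $K/\sqrt N$ by a martingale argument. Their analysis requires the data to enter only through a cocoercive forward operator. This excludes the terms for which resolvents are needed, such as hinge losses, conditional value-at-risk, and Lagrangians with uncertain constraints. For nonsmooth operators, the residual guarantees we know of depend on the dimension $n$. They have order $\sqrt{n/N}$, up to logarithms, and concern Moreau envelopes~\cite{DD} or exact solutions of a randomly tilted SAA~\cite{ADS}.

Lower bounds are incomplete even for convex minimization. Empirical minimizers can overfit in high dimension~\cite{SSSS,Fel,CLY}, but it has been unclear how soon a solver must overfit when its iterates stay in a bounded set. Stability allows a constant error after about $N$ iterations. The strongest lower bounds we know of, due to Burla and Livni~\cite{BL}, need about $N^{3/2}$ iterations, and they leave this gap as an open problem.

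In this paper, we settle the worst-case statistical excess of splitting methods with data-driven resolvents, for monotone oracles with bounded noise. We first show that, at any point that is stable under replacement of one sample, the empirical and true resolvents are close (Theorem~\ref{th:transfer}). No continuity of the oracle is needed. This gives an a priori certificate of order $\sqrt{K/N}$ for DY splitting with data in all three operators (Theorem~\ref{th:certificate}). In the setting of~\cite{MFB}, it extends the range of consistency from $K=o(\sqrt N)$ to $K=o(N)$. We then encode the dataset in tensor powers of a unit vector to show that the rate is attained by a convex problem on a ball (Theorem~\ref{th:lower}). The same construction gives the exact price of solving the SAA below the noise level, whatever the solver (Theorem~\ref{th:tradeoff}), and closes the gap of~\cite{BL} in high dimension (Corollary~\ref{cor:risk}). Last, we show that a bilinear game of dimension $\mathcal O(K)$ already attains the rate (Theorem~\ref{th:dimension}).

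\smallskip
\emph{Notation:} We use the terminology of~\cite{BC}. The resolvent of a maximal monotone operator $F$ is $J_{\gamma F}=(I+\gamma F)^{-1}$. Both $J_{\gamma F}$ and $2J_{\gamma F}-I$ are nonexpansive. The normal cone of $\X$ is $\mathrm N_\X$, the standard basis vectors are $e_j$, and $(a)_+=\max\{a,0\}$.

\section{Problem formulation}
We seek $x\in\R^n$ such that
\begin{equation}\label{eq:inclusion}
0\in A(x)+B(x)+C(x).
\end{equation}
We are given a dataset $\D=(\xi^1,\dots,\xi^N)$ of independent samples from an unknown distribution $\mathbb P$ on $\Xi$. Each of the three operators may depend on $\mathbb P$.

\begin{assumption}\label{as:model}
Each $F\in\{A,B,C\}$ is maximal monotone and satisfies $F(x)=F_0(x)+\E[O_F(x,\xi)]$. Here $F_0$ is known and maximal monotone, and each $O_F(\cdot,\xi):\R^n\rightrightarrows\R^n$ is maximal monotone with domain $\R^n$.
\end{assumption}

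\begin{assumption}\label{as:noise}
There is $\varsigma>0$ such that $\|u-u'\|\le\varsigma$ whenever $x\in\operatorname{dom}F_0$, $\xi,\xi'\in\Xi$, $u\in O_F(x,\xi)$ and $u'\in O_F(x,\xi')$.
\end{assumption}

\begin{assumption}\label{as:forward}
We have $C_0=0$, each $O_C(\cdot,\xi)$ is $\theta$-cocoercive, and the step size satisfies $0<\gamma<2\theta$.
\end{assumption}

The expectation of a set is the set of means of its measurable selections. The graphs of the oracles are measurable in $\xi$, so the finite-dimensional selections below can be chosen measurably~\cite[Ch.~14]{RW}. A known operator corresponds to $O_F=0$. If $O_C=0$, any $\gamma>0$ is allowed. The model of~\cite{MFB} is the case $O_A=O_B=0$. Assumption~\ref{as:noise} holds, for instance, for subdifferentials of convex $\varsigma/2$-Lipschitz losses.

The SAA of $F$ is the maximal monotone operator $\widehat F=F_0+\frac1N\sum_iO_F(\cdot,\xi^i)$. The DY operator is
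\begin{equation}\label{eq:T}
T(z)=z-x+J_{\gamma A}\big(2x-z-\gamma C(x)\big),\quad x=J_{\gamma B}(z),
\end{equation}
and $\widehat T$ is obtained by using $\widehat A,\widehat B,\widehat C$ instead. Averaging preserves cocoercivity, so $T$ and $\widehat T$ are nonexpansive~\cite{DY}. For a deterministic starting point $\hat z_0$ and deterministic weights $\alpha_t\in[0,1]$, we run
\begin{equation}\label{eq:iteration}
\hat z_{t+1}=\alpha_t\hat z_0+(1-\alpha_t)\widehat T(\hat z_t).
\end{equation}
We call the method \emph{plain} if $\alpha_t=0$ and \emph{anchored} if $\alpha_t=1/(t+2)$. For $O_C=0$ it is DR splitting. If also $A_0=O_A=0$, then $T=J_{\gamma B}$ and $\widehat T=J_{\gamma\widehat B}$; we abbreviate this case as $A=C=0$.

The true and empirical residuals are
\[
\rho(z)=\|z-T(z)\|,\qquad \hat\rho(z)=\|z-\widehat T(z)\|.
\]
Our question is how large $\rho(\hat z_K)-\hat\rho(\hat z_K)$ can be, and whether another solver for the SAA could do better.

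\begin{remark}
As noted in~\cite{MFB}, the two resolvent outputs in~\eqref{eq:T} are at distance $\rho(z)$, and the associated operator values satisfy~\eqref{eq:inclusion} up to an error $\rho(z)/\gamma$.
\end{remark}

\section{Main results}
Assumptions~\ref{as:model}--\ref{as:forward} are in force throughout. We write $\sigma=\gamma\varsigma$ and denote the resolvent error by
\[
\Delta_F(w)=J_{\gamma\widehat F}(w)-J_{\gamma F}(w).
\]
Two datasets are \emph{neighbors} if they differ in one sample. We begin with the elementary properties of $\Delta_F$.

\begin{proposition}\label{pr:basic}
For each $F\in\{A,B,C\}$:
\begin{enumerate}
\item[(i)] passing to a neighboring dataset changes $J_{\gamma\widehat F}(w)$ by at most $\sigma/N$;
\item[(ii)] $\Delta_F$ is nonexpansive and $\|\Delta_F(w)\|\le\sigma$;
\item[(iii)] for deterministic $w$ and $s>0$,
\[\Pr\big[\|\Delta_F(w)\|>\sigma\sqrt{2s/N}\big]\le2\mathrm e^{-s}.\]
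\end{enumerate}
\end{proposition}
\begin{proof}
Let $x=J_{\gamma\widehat F}(w)$. Then $w-x=\gamma(b+\frac1N\sum_iu_i)$ with $b\in F_0(x)$ and $u_i\in O_F(x,\xi^i)$. Replace $\xi^i$ by $\xi'$ and pick $u'\in O_F(x,\xi')$. The new resolvent maps $w+\gamma(u'-u_i)/N$ to $x$, which proves (i).

Next let $y=J_{\gamma F}(w)$. Then $w-y=\gamma(b+\E u)$ for some $b\in F_0(y)$ and some selection $u(\xi)\in O_F(y,\xi)$. The same reasoning gives
\[
\|\Delta_F(w)\|\le\gamma\Big\|\frac1N\sum_iu(\xi^i)-\E u\Big\|\le\sigma.
\]
The Hoeffding inequality in Hilbert space~\cite[Thm.~3.5]{Pin} now yields (iii). Finally, $\Delta_F$ is half the difference of two reflected resolvents, so it is nonexpansive.
\end{proof}

Part (iii) does not apply at $\hat z_K$, which depends on the data. Nor can we compare oracle values at nearby points, since the oracle may be discontinuous. We use monotonicity instead.

\subsection{Resolvent certificates via exchangeable pairs}
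The next result holds for the output of any stable algorithm. Its proof compares the empirical resolvent on $\D$ with the true resolvent on a neighbor of $\D$. The last step follows Chatterjee's exchangeable-pair approach to concentration~\cite{Cha}.

\begin{theorem}\label{th:transfer}
Let $w:\Xi^N\to\R^n$ be measurable and change by at most $\eta$ between neighbors. Set $\beta=\eta+\sigma/N$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:transfer}
\|\Delta_F(w(\D))\|\le2\sqrt{\sigma\beta\log(4/\delta)}.
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:basic}(ii) we may assume $\beta\le\sigma$. Write $w=w(\D)$, $x=J_{\gamma\widehat F}(w)$, $y=J_{\gamma F}(w)$, $\Delta=x-y$ and $V=\|\Delta\|$. Fix $i$, and let $\D^i$ be $\D$ with $\xi^i$ replaced by an independent copy. Primes denote quantities computed from $\D^i$. By Proposition~\ref{pr:basic},
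\begin{equation}\label{eq:moves}
\|y-y'\|\le\eta,\quad\|x-x'\|\le\beta,\quad|V-V'|\le\beta.
\end{equation}

Write $w-x=\gamma(b+\bar u)$, where $b\in F_0(x)$, $\bar u=\frac1N\sum_ju_j$ and $u_j\in O_F(x,\xi^j)$. Put $p_j=\gamma(u_j-\bar u)$. These vectors do not depend on $i$, and they satisfy $\sum_jp_j=0$ and $\|p_j\|\le\sigma$.

Now condition on $\D^i$. Write $w'-y'=\gamma(b'+\E u')$ with $b'\in F_0(y')$ and a selection $u'(\xi)\in O_F(y',\xi)$. Put $q=\gamma(u'(\xi^i)-\E u')$. Then $\|q\|\le\sigma$. Moreover, $q$ has conditional mean zero because $\xi^i$ is independent of $\D^i$.

The monotone operator $\gamma(F_0+O_F(\cdot,\xi^i))$ contains $w-x+p_i$ at $x$ and $w'-y'+q$ at $y'$. Set $g=y-y'$ and $h=w-w'-g$. Monotonicity gives
\[
0\le\ip{-\Delta+h+p_i-q}{\Delta+g}.
\]
Since $\Delta+g=\Delta'+x-x'$, this can be rewritten as
\begin{align*}
V^2\le{}&\ip{\Delta}{h-g}+\ip hg+\ip{p_i}{g}-\ip{q}{x-x'}\\
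&+\ip{p_i}{\Delta}-\ip{q}{\Delta'}.
\end{align*}
Nonexpansiveness of $2J_{\gamma F}-I$ gives $\|h-g\|\le\eta$, and $\ip hg\le\|h+g\|^2/4\le\eta^2/4$. Each of the first four terms is therefore at most $\sigma\beta$, so
\begin{equation}\label{eq:key}
V^2\le4\sigma\beta+\ip{p_i}{\Delta}-\ip{q}{\Delta'}.
\end{equation}

For $s\ge0$, let $W=\exp(sV^2)$ and $m(s)=\E W$. Multiply~\eqref{eq:key} by $W$ and integrate over $\xi^i$. Because $W'\ip q{\Delta'}$ has conditional mean zero, the last term contributes at most the conditional mean of $\sigma V'|W-W'|$. Integrating over $\D^i$, we obtain
\begin{equation}\label{eq:mgf}
\dot m\le4\sigma\beta m+\E[W\ip{p_i}{\Delta}]+\sigma\E\big[V'|W-W'|\big].
\end{equation}
By~\eqref{eq:moves} and convexity of the exponential,
\[|W-W'|\le s\beta(V+V')(W+W')/2.\]
The pair $(V,V')$ is exchangeable and $W$ increases with $V$. Hence
\begin{align*}
\E\big[V'|W-W'|\big]&\le\tfrac{s\beta}{4}\E\big[(V+V')^2(W+W')\big]\\
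&\le s\beta\,\E[V^2W+V'^2W']=2s\beta\dot m.
\end{align*}
Averaging~\eqref{eq:mgf} over $i$ removes the term with $p_i$ and leaves $(1-2s\sigma\beta)\dot m\le4\sigma\beta m$. Thus $m(s)\le(1-2s\sigma\beta)^{-2}$ for $s<1/(2\sigma\beta)$. At $s=1/(4\sigma\beta)$ we get $m(s)\le4$, and Markov's inequality gives~\eqref{eq:transfer}.
\end{proof}

The bound contains no dimension, radius or Lipschitz constant. It also avoids the factor $\log N$ in the general stability bound of~\cite{BKZ}, because the fluctuating term in~\eqref{eq:key} is itself proportional to the error.

\subsection{A priori certificates for Davis--Yin splitting}
We now apply Theorem~\ref{th:transfer} to~\eqref{eq:iteration}. The sensitivity estimate in the proof extends~\cite[Prop.~2]{MFB}.

\begin{theorem}\label{th:certificate}
Let $K\ge1$, $\delta\in(0,1)$ and $\Lambda=\log(12/\delta)$. With probability at least $1-\delta$,
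\begin{equation}\label{eq:certificate}
|\rho(\hat z_K)-\hat\rho(\hat z_K)|\le47\sigma\sqrt{\frac{\min\{K\Lambda,\,n\log(3K)+\Lambda\}}{N}}.
\end{equation}
If $O_A=O_C=0$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:DR}
|\rho(\hat z_K)-\hat\rho(\hat z_K)|\le2\sigma\sqrt{\frac{(K+1)\log(4/\delta)}{N}}.
\end{equation}
\end{theorem}
\begin{proof}
It suffices to bound $G(\hat z_K)$, where $G(z)=\|\widehat T(z)-T(z)\|$. Let $x=J_{\gamma B}(z)$ and $w_A(z)=2x-z-\gamma C(x)$. The map $2I-\gamma\widehat C$ is $2$-Lipschitz, so
\begin{equation}\label{eq:perturb}
G(z)\le3\|\Delta_B(z)\|+\gamma\|\widehat C(x)-C(x)\|+\|\Delta_A(w_A(z))\|.
\end{equation}
The same estimate compares the DY operators of two neighboring datasets. By Proposition~\ref{pr:basic}(i), they differ by at most $5\sigma/N$ everywhere. Since they are nonexpansive, induction shows that $\hat z_K$ changes by at most $5K\sigma/N$ between neighbors.

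Put $w_C(z)=x+\gamma C(x)$ and $\tilde x=J_{\gamma\widehat C}(w_C(z))$. Then $\tilde x-x=\Delta_C(w_C(z))$ and
\[\gamma(\widehat C(x)-C(x))=(I+\gamma\widehat C)(x)-(I+\gamma\widehat C)(\tilde x).\]
As $\gamma/\theta<2$, it follows that
\begin{equation}\label{eq:three}
G(z)\le3\|\Delta_B(z)\|+3\|\Delta_C(w_C(z))\|+\|\Delta_A(w_A(z))\|.
\end{equation}
The maps $w_A$ and $w_C$ are deterministic and $3$-Lipschitz. Apply Theorem~\ref{th:transfer} to each term at level $\delta/3$, with $\beta\le6K\sigma/N$ for the first and $\beta\le16K\sigma/N$ for the others. This gives $G(\hat z_K)\le(6\sqrt6+32)\sigma\sqrt{K\Lambda/N}$.

For the bound involving $n$, let $s=n\log(3K)+\Lambda$ and $r=7\sigma\sqrt{2s/N}$. Let $z_t$ be the iterates of~\eqref{eq:iteration} with $T$ in place of $\widehat T$. Consider $z_0,\dots,z_{K-1}$ together with an $r$-net of the ball of radius $Kr$ around $z_K$. We need at most $2(3K)^n$ points, all deterministic. By~\eqref{eq:three} and Proposition~\ref{pr:basic}(iii), $G\le r$ at all of them with probability at least $1-\delta$. On this event,
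\[\|\hat z_K-z_K\|\le\textstyle\sum_{t<K}G(z_t)\le Kr.\]
Since $G$ is $2$-Lipschitz, $G(\hat z_K)\le3r\le30\sigma\sqrt{s/N}$. The minimum in~\eqref{eq:certificate} is deterministic, so~\eqref{eq:certificate} follows.

If $O_A=O_C=0$, then $T=\frac12[I+(2J_{\gamma A}-I)(2J_{\gamma B}-I)]$, and~\eqref{eq:perturb} improves to $G(z)\le\|\Delta_B(z)\|$. The sensitivity of $\hat z_K$ is then at most $K\sigma/N$, and Theorem~\ref{th:transfer} gives~\eqref{eq:DR}.
\end{proof}

In the setting of~\eqref{eq:DR}, suppose that $\widehat T$ always has a fixed point within distance $R$ of $\hat z_0$. Firm nonexpansiveness of $\widehat T$ and Lieder's bound~\cite{Lie} give, respectively,
\begin{equation}\label{eq:opt}
\hat\rho(\hat z_K)\le\begin{cases}R/\sqrt{K+1}&\text{(plain)},\\ 2R/(K+1)&\text{(anchored)}.\end{cases}
\end{equation}
Take $R=\sigma$ and fix $\delta$. The plain method then has true residual $\mathcal O(\sigma N^{-1/4})$ at $K\approx N^{1/2}$, and the anchored method has true residual $\mathcal O(\sigma N^{-1/3})$ at $K\approx N^{1/3}$.

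\subsection{Matching lower bounds via tensor powers}
Suppose that each sample moves the iterate by $1/N$ per step, in its own orthogonal direction. The iterate then leaves the unit ball after $\sqrt N$ steps, so this linear way of recording the data cannot attain the rate on a bounded domain for larger $K$. We record the data in tensor powers instead. If replacing one sample moves a unit vector $\mu$ by about $N^{-1/2}$, it moves the unit vector $\mu^{\otimes l}$ by about $\sqrt{l/N}$.

The difficulty is to make a \emph{convex} empirical loss descend towards this encoding. Losses that are maxima over exponentially many directions were used by Feldman~\cite{Fel}, and Burla and Livni~\cite{BL} steer minimizers towards a code of the sample. The new ingredient below is an exact telescoping identity between consecutive tensor powers.

\begin{lemma}\label{le:gadget}
Let $100\le d\le N$ be integers, and set $M=N^2$,
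\[
\lambda=\frac1{2\sqrt{Nd}},\qquad\kappa=\lambda d=\frac12\sqrt{\frac dN}=\frac1{4\lambda N}.
\]
There are convex, positively homogeneous, $1$-Lipschitz functions $f_1,\dots,f_M$ on a Euclidean space with the following property. For every $S\subset\{1,\dots,M\}$ of size $N$, there are a unit vector $x_S$ and linear functions $\ell_j\le f_j$ such that:
\begin{enumerate}
\item[(a)] $f_j(x_S)=-\lambda$ for $j\in S$, and, for all $x$,
\[\tfrac1N\textstyle\sum_{j\in S}f_j(x)\ge-\lambda\ip{x_S}{x};\]
\item[(b)] $\ell_j(x_S)\ge\kappa/9$ for $j\notin S$, and $\frac1M\sum_j\ell_j(x_S)\ge\kappa/10$;
\item[(c)] $\frac1M\sum_j|\ell_j(u)|\le2\kappa\|u\|$ for all $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in $\bigoplus_{l=1}^d(\R^M)^{\otimes l}$, and all sets $S,S'$ have size $N$. Define
\[
Z=\sum_{l=1}^dl^{-1/2}\le2\sqrt d,\quad p_l=\frac{l^{-1/2}}Z,\quad P_l=\sum_{k=l}^dp_k,
\]
so that $P_1=1$ and $P_{d+1}=0$. Let $\mu_S=N^{-1/2}\sum_{j\in S}e_j$. For $j\in S$, let $\psi_{l,j}(S)$ be the average of the $l$ tensors obtained from $\mu_S^{\otimes l}$ by replacing one factor with $\sqrt Ne_j$. Set
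\begin{gather*}
x_S=\bigoplus_l\sqrt{p_l}\,\mu_S^{\otimes l},\qquad v_j(S)=v_j^+(S)-v^-(S),\\
v_j^+(S)=\bigoplus_l\frac{P_l}{\sqrt{p_l}}\psi_{l,j}(S),\quad
v^-(S)=\bigoplus_l\frac{P_{l+1}}{\sqrt{p_l}}\mu_S^{\otimes l},
\end{gather*}
and define the losses by
\[
f_j(x)=\max_{S\ni j}\ \ip{-\lambda v_j(S)}{x}.
\]
They are convex and positively homogeneous, and $\|x_S\|=1$.

\emph{Lipschitz constant.} Since $P_l-P_{l+1}=p_l$,
\begin{equation}\label{eq:vj}
v_j(S)=x_S+\bigoplus_l\frac{P_l}{\sqrt{p_l}}\big(\psi_{l,j}(S)-\mu_S^{\otimes l}\big).
\end{equation}
The vector $\sqrt Ne_j-\mu_S$ is orthogonal to $\mu_S$ and has squared norm $N-1$. Hence $\psi_{l,j}(S)-\mu_S^{\otimes l}$ is an average of $l$ mutually orthogonal tensors, each orthogonal to $\mu_S^{\otimes l}$. Its squared norm is $(N-1)/l$. Therefore
\[
\|v_j(S)\|^2=1+(N-1)\sum_l\frac{P_l^2}{lp_l}\le1+(N-1)Z^2\le\lambda^{-2},
\]
and $f_j$ is $1$-Lipschitz.

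\emph{Part (a).} Let $j\in S$ and $\omega=|S\cap S'|/N=\ip{\mu_S}{\mu_{S'}}$. The product $\ip{\sqrt Ne_j}{\mu_{S'}}$ is the indicator of $j\in S'$. Thus
\begin{align}
\ip{v_j(S)}{x_{S'}}&=\sum_l\big(\mathbf 1_{j\in S'}P_l\omega^{l-1}-P_{l+1}\omega^l\big)\nonumber\\
&=1-\mathbf 1_{j\notin S'}\sum_lP_l\omega^{l-1},\label{eq:telescope}
\end{align}
because the sum telescopes when $j\in S'$. For $j\in S'$, every linear piece of $f_j$ therefore equals $-\lambda$ at $x_{S'}$. This proves the first claim. Next, the average of $\sqrt Ne_j$ over $j\in S$ is $\mu_S$, so~\eqref{eq:vj} gives $\frac1N\sum_{j\in S}v_j(S)=x_S$. Choosing the piece $S$ in each $f_j$ proves the second claim.

\emph{Part (b).} Fix $i\in S$. Let $S_j=S$ for $j\in S$, and $S_j=(S\setminus\{i\})\cup\{j\}$ otherwise. Define $\ell_j(x)=-\lambda\ip{v_j(S_j)}{x}\le f_j(x)$. We have
\[\textstyle\sum_lP_l=Z^{-1}\sum_l\sqrt l\ge d/3,\]
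and $(1-1/N)^{l-1}\ge1/\mathrm e$ for $l\le N$. For $j\notin S$, identity~\eqref{eq:telescope} with $\omega=1-1/N$ gives
\[\ell_j(x_S)\ge\lambda\big(d/(3\mathrm e)-1\big)\ge\kappa/9.\]
The other indices form a fraction $1/N\le1/100$ and have $\ell_j(x_S)=-\lambda\ge-\kappa/100$. The average is thus at least $\kappa/10$.

\emph{Part (c).} We have $\|v^-(S_j)\|^2\le\sum_l1/p_l\le2d^2$, and hence $\|v_j^+(S_j)\|\le\lambda^{-1}+\sqrt2d\le4N$. The vectors $v_j^+(S_j)$ with $j\notin S$ are mutually orthogonal. Indeed, every basis tensor appearing in $v_j^+(S_j)$ contains the index $j$ and no other index outside $S$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\frac1M\sum_{j\notin S}|\ip{v_j^+(S_j)}{u}|\le\frac{4N}{\sqrt M}\|u\|=4\|u\|.
\]
The indices in $S$ contribute at most $\|u\|/N\le2\lambda\|u\|$ to the average in (c). In total, this average is at most $\lambda(6+\sqrt2d)\|u\|\le2\kappa\|u\|$.
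\end{proof}

In the rest of this subsection, $\xi$ is uniform on $\{1,\dots,M\}$. With probability at least $1-\binom N2/M\ge1/2$, the samples are distinct. We work on this event and call their set $S$. Let $\hat f=\frac1N\sum_{j\in S}f_j$ and $\bar f=\frac1M\sum_jf_j$. For all $s\ge0$ and all $x$, Lemma~\ref{le:gadget} gives
\begin{gather}
-\lambda x_S\in\partial\hat f(sx_S),\label{eq:emp}\\
\bar f(x)\ge s\kappa/10-2\kappa\|x-sx_S\|.\label{eq:pop}
\end{gather}
Thus the empirical loss decreases along the ray through $x_S$ with slope $\lambda$, while the true loss increases with slope of order $\lambda d$.

\begin{theorem}\label{th:lower}
Let $100\le K\le N$ and $\gamma,\varsigma>0$. There is an instance with $A=C=0$ and $B=\mathrm N_\X+\E[\partial f(\cdot,\xi)]$, where each $f(\cdot,\xi)$ is convex and $\varsigma/2$-Lipschitz and $\X$ is a ball of radius $\frac\sigma4\sqrt{K/N}$, with the following property. With probability at least $1/2$, the plain method started at the center of $\X$ satisfies
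\[
\hat\rho(\hat z_K)=0,\qquad\rho(\hat z_K)\ge\frac{\sigma}{120}\sqrt{\frac KN}.
\]
\end{theorem}
\begin{proof}
By scaling, take $\gamma=1$ and $\varsigma=2$. Use Lemma~\ref{le:gadget} with $d=K$, and let $\X$ be the ball of radius $\kappa$ around the origin. By~\eqref{eq:emp}, the points $t\lambda x_S$ satisfy the inclusion that defines each resolvent step for $t\le K$. Hence $\hat z_t=t\lambda x_S$ and $\hat z_K=\kappa x_S$. Since $\lambda x_S\in\mathrm N_\X(\hat z_K)$, we have $0\in\widehat B(\hat z_K)$, so $\hat\rho(\hat z_K)=0$.

Let $x=J_B(\hat z_K)$ and $r=\|\hat z_K-x\|=\rho(\hat z_K)$. As $\hat z_K-x\in\partial\bar f(x)+\mathrm N_\X(x)$ and $\bar f(0)=0$, convexity gives $\bar f(x)\le\ip{\hat z_K-x}{x}\le\kappa r$. On the other hand, \eqref{eq:pop} gives $\bar f(x)\ge\kappa^2/10-2\kappa r$. Hence $r\ge\kappa/30$.
\end{proof}

The dependence of~\eqref{eq:DR} on $\gamma$, $\varsigma$, $K$ and $N$ is therefore exact, even for convex minimization on a compact set. The iteration has stopped at $\hat z_K$, so the instance for $K=N$ also covers every larger budget. Consequently, the plain method admits a vanishing dimension-free statistical excess if and only if $K=o(N)$.

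\begin{remark}
For $R=\sigma$ and $N\ge10^4$, no fixed budget improves the rate $\sigma N^{-1/4}$ of the plain method. For $K\ge\sqrt N$, use Theorem~\ref{th:lower}. For $1\le K<\sqrt N$, use the standard noiseless example $A=C=0$, $B(z_1,z_2)=(-z_2,z_1)/(\gamma\sqrt K)$ with $\|\hat z_0\|=R$. Its residual is $R(1+1/K)^{-K/2}/\sqrt{K+1}$.
\end{remark}

One may hope that another solver reaches a small empirical residual without overfitting. The next result rules this out.

\begin{theorem}\label{th:tradeoff}
Consider instances with $\gamma=1$, $\varsigma=6$, $A=C=0$, and $\operatorname{dom}B$ of diameter at most $3$. There are absolute constants $c,c'>0$ such that, for $N\ge100$ and $0<\tau\le1/(8000\sqrt N)$, the following hold with $\varphi=\min\{1,(\tau N)^{-1/2}\}$.
\begin{enumerate}
\item[(i)] There is such an instance, arising from convex minimization, on which with probability at least $1/2$ every $z$ with $\hat\rho(z)\le\tau$ has $\rho(z)\ge c\varphi$.
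\item[(ii)] On every such instance, the anchored method with $\hat z_0\in\operatorname{dom}B$ and $K=\lceil6/\tau\rceil$ has $\hat\rho(\hat z_K)\le\tau$. With probability at least $1-\delta$, it also has $\rho(\hat z_K)\le c'\varphi\sqrt{\log(4/\delta)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
A maximal monotone operator with bounded domain has a zero. Part (ii) thus follows from~\eqref{eq:opt} with $R=3$, from~\eqref{eq:DR}, and from $|\rho-\hat\rho|\le\sigma$.

For (i), take $d=\min\{N,\lfloor(800\tau)^{-2}/N\rfloor\}\ge100$ in Lemma~\ref{le:gadget}. Then $\tau\le\lambda/400$, and $a=\sqrt\kappa$ is at least a constant multiple of $\varphi$. Also $\sqrt\lambda\le a\le1/\sqrt2$. Add a scalar variable $y$, and let $\X=\{(x,y):\|x\|\le1,\ |y|\le1\}$. Define
\begin{align*}
B_0(x,y)&=\mathrm N_\X(x,y)+(\lambda x,y),\\
O_B(x,y,j)&=\partial\big[f_j(x)+(f_j(x)-ay)_+\big].
\end{align*}
The function in brackets is convex and $3$-Lipschitz. At $z_S=(x_S,0)$, the hinges of all observed samples are inactive. Hence~\eqref{eq:emp} gives $0\in\widehat B(z_S)$.

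Let $z=(x,y)$ satisfy $\hat\rho(z)\le\tau$, and put $z^+=(x^+,y^+)=J_{\widehat B}(z)$. Since $z-z^+\in\widehat B(z^+)$, monotonicity yields
\[
\lambda\|x^+-x_S\|^2+(y^+)^2\le\tau\|z^+-z_S\|.
\]
It follows that $\|z^+-z_S\|\le\tau/\lambda\le1/400$ and $|y^+|\le a/400$.

Suppose that $\rho(z)\le a/400$, and let $\tilde z=(\tilde x,\tilde y)=J_B(z)$. Then $\|\tilde z-z^+\|\le2a/400$, so
\[
\|\tilde x-x_S\|\le1/150,\qquad|\tilde y|\le3a/400.
\]
By Lemma~\ref{le:gadget}(c) and Markov's inequality, at most a fraction $36/150$ of the indices have $|\ell_j(\tilde x-x_S)|\ge\kappa/18$. At most a fraction $1/100$ lie in $S$. By Lemma~\ref{le:gadget}(b), at least three quarters of the indices therefore satisfy $f_j(\tilde x)>\kappa/18>a\tilde y$.

The last coordinate of the inclusion $z-\tilde z\in B(\tilde z)$ thus reads $y-\tilde y=\tilde y-a\pi$ for some $\pi\in[3/4,1]$. This gives $\rho(z)\ge|y-\tilde y|>a/2$, a contradiction. Hence $\rho(z)>a/400$.
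\end{proof}

A true solution has empirical residual $\mathcal O(N^{-1/2})$ by Proposition~\ref{pr:basic}(iii). Theorem~\ref{th:tradeoff} shows that going a constant factor below this level can already force a true residual of order $N^{-1/4}$. The construction has a similar consequence for the excess risk.

\begin{corollary}\label{cor:risk}
Let $100\le d\le N$ and $\lambda=1/(2\sqrt{Nd})$. There is a distribution over $2$-Lipschitz, $\lambda$-strongly convex losses on a Euclidean unit ball with the following property. With probability at least $1/2$, every point whose empirical risk is within $\lambda/3200$ of the minimum has excess risk at least $1/(80\lambda N)$.
\end{corollary}
\begin{proof}
Use the losses $f_j+\frac\lambda2\|\cdot\|^2$. By~\eqref{eq:emp}, the empirical minimizer is $x_S$. By strong convexity, each point $x$ in question has $\|x-x_S\|\le1/40$. By~\eqref{eq:pop}, its true risk is at least $\kappa/20=1/(80\lambda N)$, while the origin has risk zero.
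\end{proof}

This matches the upper bound $\mathcal O(1/(\lambda N))$ of~\cite{SSSS} over the range $N^{-1}\lesssim\lambda\lesssim N^{-1/2}$. Burla and Livni~\cite{BL} proved the lower bound $\Omega(1/(\lambda N^{3/2}))$ and asked whether $\Omega(1/(\lambda N))$ is possible. Taking $d=N$ also raises, from order $N^{-3/2}$ to order $N^{-1}$, the accuracy at which all approximate empirical minimizers can have constant excess risk. Their instances have dimension $6N$, whereas ours have dimension $\exp(\mathcal O(d\log N))$.

\subsection{Lower bounds in finite dimension}
For games, a much smaller dimension suffices to attain the rate of Theorem~\ref{th:certificate}.

\begin{theorem}\label{th:dimension}
Let $n\ge2$, $K\ge34$, $N\ge1$ and $\gamma,\varsigma>0$. There is an instance in $\R^n$ with $A=C=0$, where $B$ describes a bilinear zero-sum game on a box, with the following property. With probability at least $1/16$, the plain method started at a true solution satisfies $\hat\rho(\hat z_K)=0$ and
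\[
\rho(\hat z_K)\ge\frac\sigma{192}\sqrt{\frac dN},\quad d=\min\{n-1,\lfloor K/34\rfloor,N\}.
\]
\end{theorem}
\begin{proof}
Scale so that $\gamma=1$ and $\varsigma=3$, and fix unused coordinates at zero. Let $\epsilon=\frac12\sqrt{d/N}$ and $\X=[-\epsilon,\epsilon]^d\times[0,\epsilon]$. Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Take $B_0=\mathrm N_\X$ and
\[
O_B(x,y,\xi)=\Big(-\frac{y\xi}\epsilon,\ \frac{\ip\xi x}\epsilon-\frac\epsilon{32}\Big).
\]
This map is affine with skew-symmetric linear part, and it satisfies Assumption~\ref{as:noise} on $\X$. Its mean is $(0,-\epsilon/32)$. Hence $\hat z_0=(0,\epsilon)$ is a true solution, and every $(x,0)\in\X$ has true residual $\epsilon/32$. It remains to show that the iteration stops at such a point.

Let $\bar\xi$ be the sample mean and $X_k=d\bar\xi_k$. Then $\E X_k^2=d/N$ and $\E X_k^4\le4(d/N)^2$. The Paley--Zygmund inequality gives $\Pr[|X_k|\ge\epsilon]\ge1/8$. Therefore, with probability at least $1/16$, at least $d/16$ coordinates have $|X_k|\ge\epsilon$. We work on this event.

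Write $\hat z_t=(x_t,y_t)$ and $Y_t=\sum_{s=1}^ty_s/\epsilon$. The resolvent equations give
\begin{gather*}
x_t=\operatorname{proj}_{[-\epsilon,\epsilon]^d}(Y_t\bar\xi),\qquad y_t=\operatorname{proj}_{[0,\epsilon]}(y_{t-1}-m_t),\\
m_t=\frac1\epsilon\sum_k|\bar\xi_k|\min\{Y_t|\bar\xi_k|,\epsilon\}-\frac\epsilon{32}.
\end{gather*}
The sequence $m_t$ is nondecreasing. If $y_t\ge\epsilon/2$ for all $t\le2d$, then $Y_{2d}\ge d$, and so $m_{2d}\ge\epsilon/32$. Otherwise $y_t$ falls by $\epsilon/2$ within $2d$ steps, and so $m_{2d}\ge\epsilon/(4d)$. In both cases $m_t\ge\epsilon/(32d)$ for $t\ge2d$. Thus $y_t=0$ and $x_t$ is constant for all $t\ge34d$.
\end{proof}

For $34\le K\le N$ and $\delta<1/16$ fixed, Theorems~\ref{th:certificate} and~\ref{th:dimension} determine the worst-case statistical excess as $\sigma\sqrt{\min\{K,n\}/N}$. The bounds match up to a constant when $n\ge K$, and up to a factor $\mathcal O(\sqrt{\log K})$ otherwise.

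\section{Illustrative example}
We evaluate the certificate on a portfolio problem. Let $\xi$ collect the asset returns, with $\|\xi\|\le1$, and let $\X$ be a known closed convex set of allocations. Minimizing the conditional value-at-risk at tail probability $q$ amounts to
\[
\min_{x\in\X,\ s\in\R}\ s+q^{-1}\E\big[(-\xi^\top x-s)_+\big].
\]
Take $A=\mathrm N_{\X\times\R}$ and $C=0$, and let $B$ be the subdifferential of the objective. The oracle values have the form $(0,1)-\pi q^{-1}(\xi,1)$ with $\pi\in[0,1]$. The oracle is set-valued, so~\cite{MFB} does not apply, but Assumption~\ref{as:noise} holds with $\varsigma=\sqrt5/q$.

For $K=50$ and $\delta=10^{-6}$, the bound~\eqref{eq:DR} gives a statistical excess of at most $56\,\sigma/\sqrt N$, for any number of assets. For comparison, with the same $K$ and $\delta$, the leading term of the martingale bound in~\cite{MFB} is about $975\,\sigma/\sqrt N$ on the smooth variance model studied there. The two algorithms differ in cost, since each empirical resolvent here is a quadratic program.

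\section{Conclusion}
For monotone oracles with bounded noise, reusing $N$ samples in $K$ resolvent steps costs a statistical excess of order $\gamma\varsigma\sqrt{K/N}$. Neither convexity nor a compact domain improves this dimension-free rate. On normalized problems, anchored splitting attains the best possible true residual for a prescribed empirical accuracy below the noise level.

Our lower bounds use instances tailored to the sample size, and they concern methods that solve the SAA. They do not restrict estimators that split the sample, such as those in~\cite{Fos}. We also do not claim that~\eqref{eq:certificate} is optimal when only the cocoercive operator is sampled. The optimal dependence on $\delta$, and the smallest dimension in which convex problems attain the rate, are not settled here.

\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
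\bibitem{LM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{DY} D.~Davis and W.~Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued Var. Anal.}, 2017.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming}, 3rd ed. SIAM, 2021.
\bibitem{BE} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Stochastic convex optimization,'' in \emph{COLT}, 2009.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{FO} F.~Farnia and A.~Ozdaglar, ``Train simultaneously, generalize better: Stability of gradient-based minimax learners,'' in \emph{ICML}, 2021.
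\bibitem{FF} F.~Fabiani and B.~Franci, ``Finite-sample guarantees for data-driven forward-backward operator methods,'' preprint.
\bibitem{MFB} A.~Martin, F.~Fabiani, and G.~Belgioioso, ``Finite-sample guarantees for data-driven operator splitting methods via martingale inequalities,'' arXiv:2609.16353, 2026.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, ``Graphical convergence of subgradients in nonconvex optimization and learning,'' \emph{Math. Oper. Res.}, 2022.
\bibitem{ADS} F.~Areces, J.~C. Duchi, and M.~Sommers, ``Random tilts to find stationary points in stochastic convex optimization,'' arXiv:2609.17798, 2026.
\bibitem{Fel} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{CLY} D.~Carmon, R.~Livni, and A.~Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' arXiv:2311.05398, 2023.
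\bibitem{BL} T.~Burla and R.~Livni, ``All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension,'' arXiv:2602.08350, 2026.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Pin} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\bibitem{Cha} S.~Chatterjee, ``Stein's method for concentration inequalities,'' \emph{Probab. Theory Related Fields}, 2007.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{COLT}, 2020.
\bibitem{Lie} F.~Lieder, ``On the convergence rate of the Halpern-iteration,'' \emph{Optim. Lett.}, 2021.
\bibitem{Fos} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019.
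\end{thebibliography}
\end{document}
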